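# FINITE CONVEX DECOMPOSITIONS FOR VARIABLE PROGRAMMING WITH A CONTINUOUS OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

At each point, the objective of a variable program in $n$ variables agrees with one of $k$ given functions. We assume that the objective is continuous and that the given functions are convex, and ask whether the objective is the minimum of finitely many convex functions. If the given functions are $\mu$-strongly convex with $L$-Lipschitz gradients, the answer is yes, whatever the switching rule. With $\kappa=L/\mu$, at most $k^2k!\,(9\kappa)^{3nk}$ convex functions are needed, and $\kappa^{cnk}$ can be necessary when $n\ge4$, $k\ge3$ and $\kappa$ is large. For $\kappa<4$ there is a bound independent of $n$, while for each $\kappa>5$ there is a $k$ for which no such bound exists. Without strong convexity the answer is no, already for three convex functions on $R^3$.

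*Mathematics subject classification:* 90C30, 90C26, 52A41.

*Key words:* Variable programming, Continuous selection, Convex decomposition, Condition number.

## 1. Introduction

Let $\Omega\subseteq R^n$ be open and convex, and let $f_i,q_i:\Omega\to R$ be continuous for $i\in K=\{1,\dots,k\}$. The variable programming problem (VPI) of Jiao et al. [4] is to minimize

$$\varphi(x)=\max_{i\in I(x)}f_i(x),\qquad I(x)=\Big\{j\in K\ \Big|\ q_j(x)=\max_{l\in K}q_l(x)\Big\}.\tag{1.1}$$

The constrained problem (VPII) is to minimize $\varphi$ on a set $D=\{x\in\Omega\mid c_j(x)\le0,\ j=1,\dots,p\}$.

A *continuous selection* of the *pieces* $f_1,\dots,f_k$ is a continuous function that equals some $f_i$ at each point. Such an index $i$ is *active* at that point. A continuous objective (1.1) is a continuous selection. Conversely, every continuous selection $\varphi$ has the form (1.1), with $q_i=-|f_i-\varphi|$.

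In [14], Wang and Wang characterized the continuity of $\varphi$ and studied optimality conditions. They stressed that convex pieces do not make $\varphi$ convex, so their conclusions in the convex case are local. A global theory would follow if the problem split into finitely many convex programs. We therefore let $N(\varphi)$ be the least $N$ such that

$$\varphi=\min\{h_1,\dots,h_N\}\quad\text{with convex }h_\nu:\Omega\to R\cup\{+\infty\},\tag{1.2}$$

and put $N(\varphi)=\infty$ if there is no such $N$. Algorithms for objectives of the form (1.2) are given in [3,11], and mixed-integer convex formulations in [7].

For affine pieces, $\varphi$ is a min-max of the pieces themselves [1,9], so $N(\varphi)<2^k$. This formula fails for convex pieces (Example 1.1). The mixing lemma of Veselý and Zajíček [12] shows that $\varphi$ is a difference of convex functions, but this does not give (1.2). Nouiehed et al. [8] obtained an explicit difference-of-convex formula for smooth pieces on convex regions. In (1.1), the regions need not be convex and may have infinitely many components. We know of no earlier result that gives (1.2) for nonlinear pieces without restrictions on how they switch.

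Our main hypothesis is a two-sided second-order condition.

**Assumption (A).** The function $\varphi$ is a continuous selection of $f_1,\dots,f_k$ on $\Omega$. Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $\mu>0$. We write $\kappa=L/\mu$.

In Section 2 we prove that (A) implies $N(\varphi)<\infty$, with a bound depending only on $n,k,\kappa$. If $\kappa<4$, there is a bound depending only on $k,\kappa$. In Section 3 we show that convexity of the pieces alone is not enough. We also give a lower bound of order $\kappa^{cnk}$ for $n\ge4$, $k\ge3$ and large $\kappa$, and show that the number 4 cannot be replaced by any number larger than 5.

Under (A), the remainder $D_i(y,x)=f_i(y)-f_i(x)-\nabla f_i(x)^T(y-x)$ satisfies

$$\tfrac\mu2\|y-x\|^2\le D_i(y,x)\le\tfrac L2\|y-x\|^2.\tag{1.3}$$

Call $X\subseteq\Omega$ a *Jensen set* if $\varphi(\sum\lambda_ax_a)\le\sum\lambda_a\varphi(x_a)$ for every convex combination of points $x_a\in X$. For continuous $\varphi$, the closure in $\Omega$ of a Jensen set is a Jensen set.

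**Lemma 1.1.** *$N(\varphi)$ is the least number of Jensen sets that cover $\Omega$. If $X$ is not a Jensen set, there are a simplex $\Delta$ with vertices in $X$ and an affine function $\ell$, equal to $\varphi$ at the vertices, such that $\varphi>\ell$ somewhere in $\Delta$.*

*Proof.* If (1.2) holds, the sets $\{\varphi=h_\nu\}$ are Jensen sets and cover $\Omega$. Conversely, if $X$ is a Jensen set, then

$$h(y)=\inf\Big\{\sum\lambda_a\varphi(x_a)\ \Big|\ y=\sum\lambda_ax_a\text{ is a convex combination of points of }X\Big\}$$

is convex, $h\ge\varphi$ on $\Omega$, and $h=\varphi$ on $X$.

For the last assertion, take a violating combination and minimize $\sum\lambda_a\varphi(x_a)$ over the weights with the same barycenter. A basic optimal solution of this linear program is supported on affinely independent points. □

**Lemma 1.2.** *Let $u$ be a continuous selection of $C^1$ functions $u_1,\dots,u_k$ on $[a,b]$. At each $t<b$, the upper right Dini derivative of $u$ equals $u_i'(t)$ for some $i$ active at $t$. Hence, if $c$ is continuous and $u_i'(t)\le c(t)$ whenever $i$ is active at $t$, then $u(b)-u(a)\le\int_a^bc(t)\,dt$.*

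*Proof.* Take a sequence realizing the Dini derivative. One index is active along a subsequence, and by continuity it is active at $t$. The second assertion holds because a continuous function with nonpositive upper right Dini derivative is nonincreasing. □

For affine pieces, the next inequality is the one underlying the max-min formula of [9].

**Lemma 1.3.** *Under (A), for all $x,y\in\Omega$,*

$$\varphi(y)\le\max\{f_i(y)\mid f_i(x)\le\varphi(x)\}+\tfrac{L-\mu}2\|y-x\|^2,\tag{1.4a}$$

$$\varphi(y)\ge\min\{f_i(y)\mid f_i(x)\ge\varphi(x)\}-\tfrac{L-\mu}2\|y-x\|^2.\tag{1.4b}$$

*Proof.* Put $c=\frac{L-\mu}4\|y-x\|^2$ and

$$u_i(t)=f_i(x+t(y-x))-\varphi(x)-\tfrac{L+\mu}4\|y-x\|^2t^2.$$

Define $u$ in the same way from $\varphi$. By (1.3), $|u_i(0)-u_i(t)+tu_i'(t)|\le ct^2$. Thus, for $0<t\le1$,

$$(u_i(t)/t)'\le c\ \text{ if }u_i(0)\ge0,\qquad (u_i(t)/t)'\ge-c\ \text{ if }u_i(0)\le0.$$

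For small $t$, only indices with $u_i(0)=0$ are active. So there is a last $t_0\in(0,1]$ at which an index $i$ with $u_i(0)\le0$ is active. Applying Lemma 1.2 to $u(t)/t$ beyond $t_0$ gives

$$u(1)\le u(t_0)/t_0+c=u_i(t_0)/t_0+c\le u_i(1)+2c.$$

This is (1.4a). The same argument for $-u$ and $-u_i$ gives (1.4b). □

**Example 1.1.** On $R$, let $f_1=0$, $f_2=(x-2)^2-1$ and $f_3=(x+2)^2-1$. Let $\varphi=\min\{f_2,f_3\}$ on $[-1,1]$ and $\varphi=0$ elsewhere. This is a continuous selection. We have $f_1<f_2<f_3$ at both $x=1/2$ and $x=4$, but $\varphi(1/2)=f_2(1/2)$ and $\varphi(4)=f_1(4)$. Hence $\varphi$ is not a min-max of its pieces.

## 2. Decomposition Theorems for Convex Variable Programming

Put $\rho_i=f_i-\varphi$. For $x\in\Omega$, record two things: the permutation that sorts the numbers $\rho_i(x)$ increasingly, with ties broken by index, and the sign $-,0,+$ of each $\rho_i(x)$. Points with the same record form an *order class*. There are at most $k^2k!$ order classes. Under (A), put

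$$\sigma_j(x)=\sqrt{2\rho_j(x)/\mu}\qquad\text{whenever }\rho_j(x)>0.$$

The next lemma shows that one of these numbers measures the length scale of any failure of convexity within an order class.

**Lemma 2.1.** *Suppose that (A) holds, and that $X$ lies in one order class and is not a Jensen set. Then there are a simplex $\Delta$ with vertices $x_a\in X$, an affine function $\ell$ with $\ell(x_a)=\varphi(x_a)$, a point $y=\sum\lambda_ax_a$ of $\Delta$ with all $\lambda_a>0$, and an index $j$ with $\rho_j>0$ on $X$, such that the quantities*

$$g=\varphi(y)-\ell(y),\quad r_a=\|x_a-y\|,\quad r=\min_ar_a,\quad V=\sum\lambda_ar_a^2,\quad s_a=\sigma_j(x_a)$$

*satisfy $r>0$ and*

$$0<g=\max_\Delta(\varphi-\ell),\qquad 2g/\mu+V\le(\kappa-1)r^2,\tag{2.1}$$

$$s_a\ge r_a\ \text{ for all }a,\qquad\sum\lambda_as_a^2\le\kappa^2r^2.\tag{2.2}$$

*Proof.* Take $\Delta$ and $\ell$ from Lemma 1.1. Let $y$ maximize $\varphi-\ell$ on $\Delta$, and discard the vertices of weight zero. Since $g>0$, the point $y$ is not a vertex, so $r>0$.

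Apply (1.4a) with $x$ a vertex nearest to $y$. If $f_i(x)\le\varphi(x)$, then $f_i\le\ell$ at every vertex, because the vertices lie in one order class. Hence $f_i(y)\le\ell(y)-\mu V/2$. This gives (2.1).

Fix $a$. The ray from $y$ in the direction $y-x_a$ initially stays in $\Delta$. By the maximality of $y$ and Lemma 1.2, some index $i$ active at $y$ satisfies $\nabla(f_i-\ell)(y)^T(x_a-y)\ge0$. For this index,

$$\rho_i(x_a)=(f_i-\ell)(x_a)\ge g+\tfrac\mu2r_a^2.$$

Among the indices active at $y$, let $j$ come last in the permutation of the order class. Then $\rho_j(x_a)\ge\rho_i(x_a)$, and $j$ does not depend on $a$. So $s_a\ge r_a$ for all $a$.

Finally, since $j$ is active at $y$, (1.3) gives $\sum\lambda_a\rho_j(x_a)\le g+LV/2$. Therefore $\sum\lambda_as_a^2\le\kappa(2g/\mu+V)\le\kappa^2r^2$. □

**Theorem 2.1.** *Under (A), $\varphi$ is the minimum of finitely many convex functions, and*

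$$N(\varphi)\le k^2\,k!\,(9\kappa)^{3nk}.\tag{2.3}$$

*Proof.* We divide each order class into Jensen sets by coloring its points according to scale and position.

For each integer $m$, let $\delta_m=2^m/(16\kappa^2)$ and fix a maximal $\delta_m$-separated set $Z_m\subset R^n$. For each $x$, choose $\pi_m(x)\in Z_m$ within distance $\delta_m$ of $x$. By comparing volumes, a ball of radius $66\kappa^2\delta_m$ contains at most $(133\kappa^2)^n$ points of $Z_m$. So we can color $Z_m$ greedily with at most that many colors, in such a way that distinct points of one color are more than $66\kappa^2\delta_m$ apart.

Put $P=\lceil\log_2(4\kappa^2)\rceil+1$, so that $P\le4\kappa$. The color of $x\in\Omega$ consists of its order class and, for each $j$ with $\rho_j(x)>0$, of the pair

$$\big(m\bmod P,\ \text{ the color of }\pi_m(x)\big),\qquad m=\lfloor\log_2\sigma_j(x)\rfloor.$$

Since $4\kappa(133\kappa^2)^n\le(9\kappa)^{3n}$, the number of colors is at most the right side of (2.3).

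Suppose that a color class is not a Jensen set, and apply Lemma 2.1. Call a vertex *near* if $s_a\le4\kappa^2r$, and *far* otherwise. By (2.2),

$$\sum_{\rm far}\lambda_a\le\frac1{16},\qquad\sum_{\rm far}\lambda_ar_a\le\frac{\sum\lambda_as_a^2}{4\kappa^2r}\le\frac r4.\tag{2.4}$$

For near vertices we have $r\le s_a\le4\kappa^2r$. The integers $\lfloor\log_2s_a\rfloor$ thus differ by less than $P$. Being congruent modulo $P$, they have a common value $m$, and $\delta_m\le r/4$.

Two near vertices satisfy $\|x_a-x_b\|\le s_a+s_b<64\kappa^2\delta_m$. The points $\pi_m(x_a)$ and $\pi_m(x_b)$ therefore have the same color and lie within $66\kappa^2\delta_m$ of each other, so they coincide. Hence $\|x_a-x_b\|\le r/2$.

Fix a near vertex $x_b$ and let $e=(x_b-y)/r_b$. Then $e^T(x_a-y)\ge r/2$ for every near vertex. By (2.4),

$$0=\sum\lambda_ae^T(x_a-y)\ge\frac{15}{16}\cdot\frac r2-\frac r4>0,$$

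a contradiction. So every color class is a Jensen set, and Lemma 1.1 applies. □

When $\kappa<4$, the coloring need not record positions, and the dimension disappears from the bound.

**Theorem 2.2.** *There is an absolute constant $C$ such that, under (A) with $\kappa<4$,*

$$N(\varphi)\le\Big(\frac C{4-\kappa}\Big)^{3k^2}\tag{2.5}$$

*for every $n$.*

*Proof.* Dividing by $\mu$, we may assume that $\mu=1$ and $L=\kappa$. Let $1/\epsilon\ge100$ be an integer, to be chosen at the end, and let $P=\lceil\epsilon^{-1}\ln\epsilon^{-1}\rceil+1$. Partition $R$ into $(-\infty,-200)$, $[200,\infty)$ and $400/\epsilon$ intervals of length $\epsilon$. The color of $x$ consists of its order class and, for each $j$ with $\rho_j(x)>0$, of

- the residue of $\lfloor\epsilon^{-1}\ln\sigma_j(x)\rfloor$ modulo $P$;
- for each $i\in K$, the interval that contains $\rho_i(x)/\sigma_j(x)^2$.

Suppose that a color class is not a Jensen set, and apply Lemma 2.1. Write $F_i=f_i-\ell$ and $\Phi=\varphi-\ell$. Since $V\ge r^2$, (2.1) gives $V\le3r^2$ and $g\le r^2$. All constants in $O(\cdot)$ below are absolute.

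*Step 1: absorbing the far vertices.* Let $s=\min_as_a$. By (2.2), $r\le s\le4r$. By the coloring, each vertex is either *near*, with $s_a\le e^\epsilon s\le5r$, or *far*, with $s_a\ge s/\epsilon$. Again by (2.2),

$$\tau:=\sum_{\rm far}\lambda_b\le16\epsilon^2,\qquad\sum_{\rm far}\lambda_br_b\le16\epsilon r.$$

For each near vertex put

$$z_a=(1-\tau)x_a+\sum_{\rm far}\lambda_bx_b\in\Delta,\qquad\alpha_a=\frac{\lambda_a}{1-\tau}.$$

Then $\sum\alpha_az_a=y$ and $\|z_a-x_a\|\le17\epsilon r$. Let $z_0$ be a point $z_a$ nearest to $y$, and let $d=\|z_0-y\|$. Then $r/2\le d\le6r$.

If $f_i(x_0)\le\varphi(x_0)$, then $F_i\le0$ on $\Delta$. So (1.4a) gives

$$\Phi(z_0)\le O(\epsilon^2r^2).\tag{2.6}$$

*Step 2: an active piece has almost equal values at the points $z_a$.* Let $w=z_0+t(y-z_0)$ with $0\le t\le1$, and let $\beta_a$ be the barycentric coordinates of $w$ in $\Delta$. For far vertices $\beta_b=\lambda_b$, so

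$$\sum\beta_a\|x_a-w\|^2\le\sum\beta_ar_a^2\le25r^2+V\le28r^2.$$

By (1.3), every $i\in K$ satisfies

$$\sum\beta_a\rho_i(x_a)-56r^2\le F_i(w)\le\sum\beta_a\rho_i(x_a).\tag{2.7}$$

Since $\|w-x_0\|\le7r$, (1.4b) at $x=x_0$ and (2.7) give $\Phi(w)\ge-130r^2$. Also $\Phi(w)\le g\le r^2$.

Now let $i$ be active at $w$. Then (2.7) gives $|\sum\beta_a\rho_i(x_a)|\le130r^2$. The numbers $\rho_i(x_a)$ all have the same sign, and the near vertices have total weight $1-\tau$. Hence $|\rho_i(x_a)|<200s_a^2$ for some near vertex. So all the ratios $\rho_i(x_a)/s_a^2$ lie in one interval of length $\epsilon$ inside $[-200,200)$. For near vertices $s_a^2-s_0^2=O(\epsilon r^2)$, and therefore

$$F_i(x_a)-F_i(x_0)=O(\epsilon r^2).$$

Next, $z_a-z_0=(1-\tau)(x_a-x_0)$, and corresponding points of the segments $[z_0,z_a]$ and $[x_0,x_a]$ are at most $17\epsilon r$ apart. Integrating the Lipschitz map $\nabla F_i$ along both segments, we obtain

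$$F_i(z_a)-F_i(z_0)=O(\epsilon r^2).\tag{2.8}$$

*Step 3: integration from $z_0$ to $y$.* For $i$ active at $w$, (1.3) and (2.8) give

$$\begin{aligned}\nabla F_i(w)^T(y-z_0)&=\sum\alpha_a\big(F_i(z_a)-F_i(z_0)\big)+D_i(z_0,w)-\sum\alpha_aD_i(z_a,w)\\&\le O(\epsilon r^2)+\tfrac\kappa2t^2d^2-\tfrac12\big(1+(1-t)^2\big)d^2.\end{aligned}$$

Here we used $\sum\alpha_a\|z_a-w\|^2=\sum\alpha_a\|z_a-y\|^2+\|y-w\|^2$. By Lemma 1.2 and (2.6),

$$g=\Phi(y)\le O(\epsilon r^2)-\frac{4-\kappa}6d^2.$$

If $\epsilon$ is a sufficiently small absolute multiple of $4-\kappa$, the right side is negative, contrary to $g>0$. So every color class is a Jensen set. The number of colors is at most $k^2k!\,P^k(400/\epsilon+2)^{k^2}$, which gives (2.5). □

**Corollary 2.1.** *Under (A), there are finitely many lower semicontinuous convex functions $h_\nu$, in number at most the bound (2.3), with the following property. For every convex feasible set $D\subseteq\Omega$, the optimal value of (VPII) is $\min_\nu\inf_Dh_\nu$, and for $x^*\in D$ the following are equivalent:*

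*(a) $x^*$ is a local minimizer of (VPII);*

*(b) $\liminf_{t\downarrow0}\big(\varphi(x^*+t(x-x^*))-\varphi(x^*)\big)/t\ge0$ for all $x\in D$;*

*(c) $x^*$ minimizes on $D$ every $h_\nu$ with $h_\nu(x^*)=\varphi(x^*)$.*

*Proof.* Since $\varphi$ is continuous, (1.2) remains true when each $h_\nu$ is replaced by its lower semicontinuous hull. Clearly (a) implies (b). If $h_\nu(x^*)=\varphi(x^*)$, the quotient in (b) is at most $h_\nu(x)-h_\nu(x^*)$, so (b) implies (c). The remaining functions $h_\nu$ exceed $\varphi(x^*)$ near $x^*$, so (c) implies (a). □

In two special cases, convexity of the pieces is enough.

**Theorem 2.3.** *Let $\varphi$ be a continuous selection of $k$ finite convex functions. If $k=2$, then $N(\varphi)\le2$. If $\Omega=R$, then $N(\varphi)$ is bounded in terms of $k$.*

*Proof.* Let $k=2$, and suppose that $\{\varphi=f_1\}$ is not a Jensen set. Take $\Delta$ and $\ell$ from Lemma 1.1. Among the maximizers of $\varphi-\ell$ on $\Delta$, let $y$ have the largest norm. Since $f_1\le\ell$ on $\Delta$, we have $\varphi=f_2$ near $y$. As $y$ is not a vertex, $y\pm v\in\Delta$ for some small $v\ne0$. By convexity of $f_2$, both points are maximizers, and one of them has larger norm than $y$. This contradiction, and symmetry, show that both sets $\{\varphi=f_i\}$ are Jensen sets.

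Now let $\Omega=R$. Call a pair $x<x'$ *bad* if $\varphi$ exceeds its chord $\ell$ somewhere in $[x,x']$. For such a pair, choose a component $(a,b)$ of $\{\varphi>\ell\}\cap[x,x']$. Some index $i$ is active along a sequence decreasing to $a$. Then $f_i(a)=\ell(a)$ and, by convexity, $f_i>\ell$ on $(a,\infty)$. Likewise some $j$ has $f_j(b)=\ell(b)$ and $f_j>\ell$ on $(-\infty,b)$. Label the pair with $(i,j)$.

Suppose that all pairs from a sufficiently large set are bad. By Ramsey's theorem there are $x_1<x_2<x_3$ with a common active piece and a common label $(i,j)$. By convexity of that piece, the chords $\ell_{12}$ and $\ell_{23}$ are at most $\ell_{13}$ on their intervals. If $x_2>a_{13}$, then $f_i(a_{23})>\ell_{13}(a_{23})\ge\ell_{23}(a_{23})$, a contradiction. Otherwise $x_2<b_{13}$, and $f_j$ gives a contradiction at $b_{12}$.

Thus there is a bound $\omega=\omega(k)$ on the number of points of the epigraph no two of which are joined by a segment inside it. By the theorem of Perles and Shelah [10], a closed planar set with this property is a union of at most $\omega^6$ convex sets. For each of them, the points $x$ with $(x,\varphi(x))$ in it form a Jensen set. □

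**Example 2.1.** Continuity of $\varphi$ cannot be omitted. On $R$, take $f_1=x^2$, $f_2=x^2+1$, $q_1=x\sin(1/x)$ with $q_1(0)=0$, and $q_2=0$. Between two points in different components of $\{q_1>0\}\cap(0,1)$ there is a point where $\varphi\ge1$. So no Jensen set meets two components, and $N(\varphi)=\infty$.

**Remark 2.1.** If the pieces are $C^2$ with positive definite Hessians on a compact convex set, then (A) holds on a convex neighborhood of that set for every continuous selection. For strictly convex quadratic pieces it holds on all of $R^n$.

## 3. Lower Bounds for Convex Variable Programming

Our first construction cuts a notch in every edge of a convex body in which any two vertices span an edge. Notched cyclic polytopes are a known source of sets that are hard to cover by convex sets; see Kojman, Perles and Shelah [5] and Cibulka et al. [2]. What we add is that two convex sets suffice to enclose all the notches.

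**Lemma 3.1.** *Let $\Gamma\subset R^d$ be compact, let $v_1,v_2,\dots$ be a finite or infinite sequence of at least three distinct points of $\Gamma$, and let $E$ be a closed convex cone. Suppose that for all $p\ne q$ there is an affine function $A_{pq}$, whose linear part is nonpositive on $E$, such that*

$$A_{pq}(v_p)=1,\qquad A_{pq}(v_q)=0,\qquad A_{pq}\le-1\ \text{ on }\Gamma\setminus\{v_p,v_q\}.\tag{3.1}$$

*Define $C_0=\operatorname{conv}\Gamma+E$ and*

$$C_1=\{x\in C_0\mid A_{pq}(x)\le\tfrac13\ \ \forall p<q\},\qquad C_2=\{x\in C_0\mid A_{qp}(x)\le\tfrac13\ \ \forall p<q\},$$

$$H=\bigcup_{p<q}H_{pq},\qquad H_{pq}=\{x\in C_0\mid A_{pq}(x)>\tfrac13,\ A_{qp}(x)>\tfrac13\}.$$

*Then each $C_i$ is nonempty, closed and convex, and $C_i+E=C_i$. The set $H$ is relatively open and closed in $C_0\setminus(C_1\cup C_2)$. It contains every midpoint $(v_p+v_q)/2$ with $p\ne q$, and no $v_p$.*

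*Proof.* Write $x\in C_0$ as a convex combination of points of $\Gamma$ plus an element of $E$. Let $\alpha_p$ be the weight of $v_p$, and let $\beta$ be the total weight outside $\{v_p,v_q\}$. Then $A_{pq}(x)\le\alpha_p-\beta\le1-2\beta$, so

$$A_{pq}(x)>\tfrac13\quad\Longrightarrow\quad\alpha_p>\tfrac13,\ \ \beta<\tfrac13.\tag{3.2}$$

It follows that $(v_1+v_2+v_3)/3\in C_1\cap C_2$ and that $v_p\notin H$. It also follows that $A_{pq}>1/3$ at a point of $H_{ij}$ only if $\{p,q\}=\{i,j\}$.

Let $x\in\operatorname{cl}H\setminus(C_1\cup C_2)$. Then $A_{pq}(x)>1/3$ and $A_{q'p'}(x)>1/3$ for some $p<q$ and $p'<q'$. Both inequalities hold at a nearby point of some $H_{ij}$. So $(p,q)=(p',q')=(i,j)$ and $x\in H$. The other assertions are immediate. □

We use the *midpoint lemma* of Lubin, Vielma and Zadik [7]: if a set contains $w$ points no two of which have their midpoint in the set, then every mixed-integer convex formulation of the set has at least $\log_2w$ integer variables. If $w=\infty$, no such formulation exists.

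**Theorem 3.1.** *There is a continuous selection $\varphi$ of three finite convex functions on $R^3$ that is not a minimum of finitely many convex functions on any ball about the origin. Its epigraph has no mixed-integer convex formulation. On $R^4$, the three pieces can be taken to have 2-Lipschitz gradients.*

*Proof.* Let $\gamma(t)=(t,t^2,t^3,t^4)$, $t_p=1/p$, $v_p=\gamma(t_p)$ and $\Gamma=\{0,v_1,v_2,\dots\}$. Define the affine function $A_{pq}$ on $R^4$ by

$$A_{pq}(\gamma(t))=\frac{t-t_q}{t_p-t_q}-M_{pq}(t-t_p)^2(t-t_q)^2.$$

Since $v_p$ and $v_q$ are isolated in $\Gamma$, (3.1) holds for a sufficiently large $M_{pq}\ge|t_p-t_q|^{-1}$. The last coefficient of $A_{pq}$ is $-M_{pq}$, and the absolute values of the other three linear coefficients sum to at most $15M_{pq}$. So Lemma 3.1 applies with

$$E=\{(x,z)\in R^3\times R\mid z\ge15\|x\|\}.$$

The sets $C_0,C_1,C_2$ are then the epigraphs of finite convex functions $f_0,f_1,f_2$ on $R^3$, with $f_0\le f_1,f_2$. Let $U=\{x\mid(x,f_0(x))\in H\}$, and put

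$$\varphi=\min\{f_1,f_2\}\ \text{ on }U,\qquad\varphi=f_0\ \text{ elsewhere}.$$

The set $U$ is open. At a boundary point $x$ of $U$ we have $(x,f_0(x))\in C_1\cup C_2$, so the two formulas agree. Hence $\varphi$ is continuous.

The vertical sections of $C_0\setminus(C_1\cup C_2)$ are intervals, so each of them either lies in $H$ or misses $H$. Therefore the epigraph of $\varphi$ is $C_0\setminus H$. It contains the points $v_p\to0$ and none of their midpoints. Lemma 1.1 and the midpoint lemma give the assertions on $R^3$.

On $R^4$, apply Lemma 3.1 with $E=\{0\}$. Let $\Pi$ be the projection onto $C_0$, let $d_i=\operatorname{dist}(\cdot,C_i)$, and put

$$\delta=\min\{d_1,d_2\}\ \text{ on }\Pi^{-1}(H),\qquad\delta=d_0\ \text{ elsewhere}.\tag{3.3}$$

At a boundary point $x$ of the open set $\Pi^{-1}(H)$ we have $\Pi(x)\in C_1\cup C_2$, so the two formulas agree. Thus $\varphi=\delta^2$ is a continuous selection of $d_0^2,d_1^2,d_2^2$, which are convex with 2-Lipschitz gradients. It vanishes at each $v_p$ and is positive at each midpoint, and we conclude as before. □

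**Theorem 3.2.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For $n\ge4$, $k\ge3$ and $\kappa\ge\kappa_0$, there is a function $\varphi$ on $R^n$ satisfying (A), and there are at least $\kappa^{cnk}$ points, any two of which satisfy*

$$J_\varphi(x,x'):=\varphi\Big(\frac{x+x'}2\Big)-\frac{\varphi(x)+\varphi(x')}2>0.$$

*In particular, $N(\varphi)\ge\kappa^{cnk}$.*

*Proof.* *Step 1: many vertices with deep notches.* Let $m=\lfloor n/4\rfloor$ and let $Q\ge10^4$ be an integer. Choose a maximal family of words $t_p=(t_{p1},\dots,t_{pm})\in\{1/Q,2/Q,\dots,1\}^m$, any two of which agree in at most $m/4$ places. Each word excludes at most $2^mQ^{3m/4}$ words, so the family has $M\ge Q^{m/8}$ members. Put

$$v_p=m^{-1/2}(\gamma(t_{p1}),\dots,\gamma(t_{pm}))\in R^{4m}\subseteq R^n.$$

Then $\|v_p\|\le2$, and $\|v_p-v_q\|\ge1/(2Q)$ for $p\ne q$. There is an affine function $B_{pq}$, with gradient of norm at most 14, such that

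$$B_{pq}(v_s)=\frac1m\sum_{i=1}^m(t_{si}-t_{pi})^2(t_{si}-t_{qi})^2.$$

It vanishes at $v_p$ and $v_q$ and is at least $Q^{-4}/2$ at every other $v_s$. Hence

$$A_{pq}(x)=\frac{(x-v_q)^T(v_p-v_q)}{\|v_p-v_q\|^2}-18Q^5B_{pq}(x)$$

satisfies (3.1) for $\Gamma=\{v_1,\dots,v_M\}$, and $\|\nabla A_{pq}\|\le300Q^5$. Apply Lemma 3.1 with $E=\{0\}$. Each midpoint is at distance at least $2\eta$ from $C_1\cup C_2$, where $\eta=1/(3600Q^5)$.

*Step 2: a block of three pieces.* Let $\chi$ be a fixed smooth radial cutoff, equal to 1 for $\|x\|\le3$ and to 0 for $\|x\|\ge4$. Let $W(x)=w(\|x\|)$, where $w$ is $C^1$, $w=0$ on $[0,5/2]$, $w''=b$ on $(5/2,4)$ and $w''=0$ on $(4,\infty)$. With $d_i$ and $\delta$ as in (3.3), put

$$G_i=\chi\,(d_i-\eta)_+^2+W\quad(i=0,1,2),\qquad\psi=\chi\,(\delta-\eta)_+^2+W.$$

Each $(d_i-\eta)_+^2$ is the squared distance to a convex subset of the ball of radius $5/2$. So for a large absolute constant $b$, the functions $G_i$ are convex and $\|\nabla^2G_i\|\le B$ with $B$ absolute. Here and below, Hessians are taken almost everywhere.

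The $G_i$ coincide outside a ball and grow linearly, and their Hessians tend to zero at infinity. The function $\psi$ is a continuous selection of them, and $\psi\ge\eta^2$ at the midpoints. By (3.1), $v_p\notin\operatorname{cl}H$. So $\psi=G_0=0$ on small disjoint balls $U_p$ about the points $v_p$.

*Step 3: nesting.* We claim that for every $l\ge0$ there are convex functions $u_0,\dots,u_{2l}$ with Lipschitz gradients, a continuous selection $u$ of them, and a set $X$ of $M^l$ points, such that:

1. the $u_i$ coincide outside a ball and grow at most linearly, and their Hessians tend to zero at infinity;
2. $\|\nabla^2u_0\|_\infty<B+1$, and $\|\nabla^2u_i\|_\infty<2B+1$ for all $i$;
3. $J_u(x,x')>\eta^2\|x-x'\|^2/20$ for distinct $x,x'\in X$.

For $l=0$, take $u=u_0=0$ and $X=\{0\}$. To pass from $l$ to $l+1$, write $T_\epsilon f(x)=\sum_p\epsilon^2f((x-v_p)/\epsilon)$. The new pieces are

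$$G_0+T_\epsilon u_i\ \ (0\le i\le2l),\qquad G_1+T_\epsilon u_0,\qquad G_2+T_\epsilon u_0,$$

with $G_0+T_\epsilon u_0$ as the new $u_0$. The new selection is $\psi+T_\epsilon u$, and the new points are $v_p+\epsilon x$ with $x\in X$.

For small $\epsilon$, the $p$-th summands of $T_\epsilon u$ and of all the $T_\epsilon u_i$ coincide outside $U_p$. So $\psi+T_\epsilon u$ is indeed a continuous selection of the new pieces, and property 1 holds. As $\epsilon\to0$, the Hessian of the $p$-th summand tends to zero uniformly outside $U_p$. Since $G_0=0$ on each $U_p$,

$$\|\nabla^2(G_0+T_\epsilon u_i)\|_\infty\le\max\{B,\|\nabla^2u_i\|_\infty\}+o(1),$$

$$\|\nabla^2(G_j+T_\epsilon u_0)\|_\infty\le B+\|\nabla^2u_0\|_\infty+o(1).$$

This gives property 2.

For two new points with $p\ne q$, property 3 follows from $J_\psi(v_p,v_q)\ge\eta^2$ and $\|v_p-v_q\|^2\le16$, because $T_\epsilon u\to0$ uniformly on bounded sets. For two new points with the same $p$, the $p$-th summand contributes $\epsilon^2J_u(x,x')$, the function $\psi$ contributes zero, and the other summands contribute $o(\epsilon^2)$. The claim follows.

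Finally, take $l=\lfloor(k-1)/2\rfloor$, repeating one piece if $k$ is even. Add $\mu\|x\|^2/2$, with $\mu=\eta^2/4$, to the pieces and to $u$. This lowers $J_u(x,x')$ by $\eta^2\|x-x'\|^2/32$, so it stays positive on $X$. The resulting condition number is $O(Q^{10})$. For $\kappa\ge\kappa_0$ we can therefore take $Q=\lceil\kappa^{1/11}\rceil$. Since $m\ge n/7$ and $l\ge k/4$, we have $M^l\ge Q^{nk/224}$. □

The last theorem uses the following generalization of the Borsuk–Ulam theorem; see Volovikov [13]. *Let $G=(\mathbb Z/2)^p$ act freely on an $m$-connected compact manifold $Y$, and let $W$ be a real representation of $G$ with $\dim W\le m+1$ and no nonzero fixed vector. Then every continuous equivariant map $Y\to W$ has a zero.* The proof also switches a minimum of pieces on or off according to a hidden sign, a device used by Lai, Lim and Ren [6] in their counterexample to the Pierce–Birkhoff conjecture.

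**Theorem 3.3.** *For every $\kappa>5$ there is a $k$ with the following property. For every $N$ there are an $n$ and a function $\varphi$ on $R^n$, satisfying (A) with these $k$ and $\kappa$, such that $N(\varphi)>N$.*

*Proof.* Fix $\Lambda\in(4,\kappa-1)$ and $p\ge3$ with $\Lambda(1-2/p)^2>4$. Put $k=p+1$, $d=2^pN$ and $Y=(S^{d-1})^p$. The set

$$\mathcal M=\{e_1\otimes\cdots\otimes e_p\mid(e_1,\dots,e_p)\in Y\}$$

is a compact smooth submanifold of $(R^d)^{\otimes p}$. A tensor in $\mathcal M$ determines its factors up to an even number of sign changes, and locally they can be chosen smoothly. Let $\pi$ be a smooth retraction of a neighborhood of $\mathcal M$ onto $\mathcal M$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in this neighborhood and equal to 1 on $\mathcal M$.

The variables are $x=(T,\xi)$, where $T\in(R^d)^{\otimes p}$ and $\xi=(\xi_1,\dots,\xi_p)\in(R^d)^p$. Let $a\ge\sqrt p$ and $b>0$ be parameters. Where $\pi(T/b)=e_1\otimes\cdots\otimes e_p$ is defined, put $s_i=e_i^T\xi_i$. The numbers $|s_i|$ and the product $s_1\cdots s_p$ do not depend on the choice of factors.

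Choose an even $C^2$ function $h$ with $h(s)=s^2/2$ on $[-1,1]$, $0\le h''\le1$ and $|h'|\le2$. Choose a compactly supported smooth cutoff $\omega$ with values in $[0,1]$, equal to 1 on the unit ball. Define

$$g_i(x)=\chi(T/b)\,\omega(\xi/a)\,h(s_i),\qquad f_0(x)=\tfrac12\|x\|^2,\qquad f_i=f_0+\Lambda g_i\quad(1\le i\le p),$$

with $g_i$ extended by zero.

The Hessian of $g_i$ in $\xi$ is a matrix with eigenvalues in $[0,1]$ plus a term $O(1/a)$. For fixed $a$, all second derivatives that involve $T$ are $O(1/b)$. Taking first $a$ and then $b$ large, we place the eigenvalues of all the $\nabla^2f_i$ in an arbitrarily small neighborhood of $[1,1+\Lambda]$. So the pieces satisfy the bounds in (A).

Let $\varphi=\min\{f_1,\dots,f_p\}$ where $s_1\cdots s_p$ is defined and positive, and let $\varphi=f_0$ elsewhere. On the open set $\{\min_ig_i>0\}$, the product is continuous and nonzero. Off this set, the two formulas agree. Hence $\varphi$ is continuous.

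For $e\in Y$ put $x(e)=(-b\,e_1\otimes\cdots\otimes e_p,\ e)$. At this point $s_1\cdots s_p=-1$, so $\varphi=f_0$. Let $e^{(i)}$ be $e$ with its $i$-th vector negated. The mean of the points $x(e^{(1)}),\dots,x(e^{(p)})$ is

$$y=\big(b\,e_1\otimes\cdots\otimes e_p,\ (1-2/p)e\big),$$

and there the product is positive. Therefore

$$\varphi(y)-\frac1p\sum_{i=1}^p\varphi(x(e^{(i)}))=\frac\Lambda2\Big(1-\frac2p\Big)^2-\Big(2-\frac2p\Big)>0.\tag{3.4}$$

Suppose that nonempty Jensen sets $X_1,\dots,X_N$ cover the space. We may take them closed. Define $F:Y\to R^N$ by $F_\nu(e)=\operatorname{dist}(x(e),X_\nu)$. The group $G=(\mathbb Z/2)^p$ acts freely by sign changes on $Y$, which is $(d-2)$-connected. The map

$$e\longmapsto\Big(F(\theta e)-2^{-p}\sum_{\theta'\in G}F(\theta'e)\Big)_{\theta\in G}$$

is equivariant. It takes values in a representation of dimension $N(2^p-1)\le d-1$ with no nonzero fixed vector. So it has a zero $e$, and $F$ is constant on the orbit of $e$.

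Since $F_\nu(e)=0$ for some $\nu$, all the points $x(e^{(i)})$ lie in this $X_\nu$. This contradicts (3.4). □

**Corollary 3.1.** *Let $N(n,k,\kappa)$ be the largest value of $N(\varphi)$ under (A).*

*(a) For $n\ge4$, $\kappa\ge\kappa_0$ and $3\le k\le\kappa^n$, the number $\log N(n,k,\kappa)$ lies between two positive absolute multiples of $nk\log\kappa$.*

*(b) There is a number $\kappa^*\in[4,5]$ such that $\sup_nN(n,k,\kappa)$ is finite for every $k$ if $\kappa<\kappa^*$, and is infinite for some $k$ if $\kappa>\kappa^*$.*

*Proof.* Part (a) follows from Theorems 2.1 and 3.2, since $k^2k!\le\kappa^{n(k+2)}$. Part (b) follows from Theorems 2.2 and 3.3, since $N(n,k,\kappa)$ is nondecreasing in $\kappa$. □

**Remark 3.1.** The theorems of Section 2 establish the existence and size of a decomposition; they do not give an efficient way to compute one. Three questions are not settled here: the exact value of $\kappa^*$, whether arbitrary convex pieces admit a finite decomposition when $n=2$, and whether convex polynomial pieces with singular Hessians always do.
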